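# Modal output stabilization of a diffusion-reaction system with a fixed localized actuator — how many modes are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of modal observer-based controllers is studied for a one-dimensional diffusion-reaction equation with $N$ unstable modes. The controller has to stabilize both its design model and the equation. There is one point sensor, whose position satisfies a mild Diophantine condition. The actuator profile may be any real function supported in a given interval, but it must not depend on $N$. It is shown that no such profile permits an order $O(N)$, and that the optimal orders are $N(\log N)^{\theta+o(1)}$. If every larger order is required to work as well, as in the small-gain theorem of Grüne and Meurer, then $\theta=1$. If a single working order is enough, then $\theta=1/2$ for a sensor outside the actuator interval and $\theta=1/4$ for a sensor in its interior. The lower bounds allow arbitrary gains. The upper bounds shift only the unstable eigenvalues and satisfy a small-gain condition. For the threshold order and for the least small-gain order, the attainable growth rates are characterized exactly.

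## 1. Introduction

A modal observer-based controller is designed for the first $n$ modes of a distributed parameter system and is then connected to the full system. The input excites the neglected modes, and these enter the observer through the sensor. This spillover loop can destroy stability. For parabolic systems it becomes harmless once $n$ is large [2, 5, 17].

Sufficient conditions on $n$ have been given in terms of linear matrix inequalities [9, 13]. Selivanov and Fridman [18] use Riccati equations and a residual gain of order $1/n$, and prove that their condition is monotone in $n$. A recent design based on Galerkin approximation and model reduction is given in [15]. Shaping actuators against spillover is an old idea [12], and actuator shapes have also been optimized for other criteria, see, e.g., [19]. We know of no earlier result on how small the order can be made by shaping a localized actuator.

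The closest work is that of Grüne and Meurer [6]. For in-domain control they assume that the input coefficients and eigenvalues satisfy $|b_k/\lambda_k|=O(k^{-\alpha})$. They bound the residual gain by $O(n^{1-\alpha})$ and conclude stability for all sufficiently large $n$. Their simulations use a rectangular actuator. They show that the stability margin is not monotone in $n$, and that collocated and non-collocated sensors behave differently. A smoother actuator has a larger $\alpha$, which raises the question of how far this approach can be taken.

We answer this question for the in-domain example of [6], with a sensor position satisfying (A2) below. One real profile, supported in an interval $I$, has to serve for all reaction rates. Equivalently, it has to serve for all decay rates of one plant. With $N$ unstable modes, the order $N(\log N)^\theta$ can be attained in exactly the following cases, apart from one endpoint.

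| Requirement | Sensor outside $I$ | Sensor in the interior of $I$ |
|---|---|---|
| All orders from this one on work | $\theta>1$ | $\theta>1$ |
| Some order up to this one satisfies the small-gain condition | $\theta\ge 1/2$ | $\theta>1/4$ |
| Some order up to this one works | $\theta\ge 1/2$ | $\theta>1/4$ ($\theta=1/4$ undecided) |

Thus both effects observed in [6] have a counterpart in the optimal growth rate. In particular, there are profiles for which an order $n$ works while an order $n'\ge n\sqrt{\log n}$ fails for every choice of gains.

The proofs combine several classical ideas.

- Interpolation constraints at unstable poles are standard in robust stabilization [10]. Logarithms of units and omitted values appear in strong and simultaneous stabilization [4, 20].
- The exponent $1$ comes from Ingham's theorem and his infinite convolutions [8].
- For the other exponents we show that a working order forces a block of very small input coefficients. This resembles Ostrowski's relation between overconvergence and gaps. Such blocks are limited as in Beurling's gap theorem [11].
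- The matching profiles use the Beurling–Malliavin theorem [3], Carleman-type formulas [1] and Ehrenpreis-type cutoffs [7].

Section 2 fixes the setting, and Section 3 collects the estimates. The main result is proved in Section 4 and illustrated in Section 5. The main construction is carried out in the appendix.

### Notation

The symbols $C$ and $\delta$ denote large and small positive constants, which may change from line to line. They may depend on $I$, the sensor and the profile, but not on the reaction rate, the order, the gains or a running index. We write $\operatorname{sinc}t=(\sin t)/t$ and
$$\psi(\eta)=\frac{\eta}{\log(e/\eta)},\qquad 0<\eta\le1 .$$
The two-constants theorem [16] is used in the following form. If an analytic function is bounded by $B$ in a domain and by $Be^{-H}$ on a subset, then it is bounded by $Be^{-\delta H}$ wherever that subset has harmonic measure at least $\delta$.

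## 2. A prototype system

### 2.1. Problem setup

Consider
$$\partial_tx=\partial_z^2x+rx+b(z)u,\qquad \partial_zx|_{z=0}=x|_{z=1}=0,\qquad y=x|_{z=\xi}\tag{1}$$
on $L^2(0,1)$. Put $\omega_k=(k-\frac12)\pi$, $\mu_k=\omega_k^2$ and $\phi_k(z)=\sqrt2\cos\omega_kz$. The eigenvalues are $\lambda_k=r-\mu_k$, and $N=N(r)$ is the number of nonnegative ones. We write $v_k=\langle v,\phi_k\rangle$ for any function $v$, and we set $c_k=\phi_k(\xi)$ and $a_k=b_kc_k$.

For $n\ge N$ let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $\mathbf b=(b_k)_{k\le n}$ and $\mathbf c=(c_k)_{k\le n}$. The controller is
$$\dot{\hat{\mathbf x}}=\Lambda\hat{\mathbf x}+\mathbf bu+\mathbf l(y-\mathbf c^T\hat{\mathbf x}),\qquad u=-\mathbf k^T\hat{\mathbf x}.\tag{2}$$
The gains $\mathbf k,\mathbf l\in\mathbb R^n$ are *admissible* if $\Lambda-\mathbf b\mathbf k^T$ and $\Lambda-\mathbf l\mathbf c^T$ are Hurwitz. No bound on their size is imposed.

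### 2.2. System decomposition and three notions of order

With $R=(s-\Lambda)^{-1}$ define
$$Q(s)=\frac{\mathbf k^TR\,\mathbf l}{(1+\mathbf k^TR\,\mathbf b)(1+\mathbf c^TR\,\mathbf l)},\qquad T_n(\mu)=\sum_{k>n}\frac{a_k}{\mu_k-\mu}.\tag{3}$$
The function $T_n$ does not depend on $r$.

**Lemma 2.1.** *For admissible gains, $Q$ is a real, stable, strictly proper rational function of degree at most $2n$, and*
$$Q(\lambda_i)=0,\qquad a_iQ'(\lambda_i)=1\qquad(1\le i\le N).\tag{4}$$
*The closed loop (1), (2) is exponentially stable if and only if $1+Q(s)T_n(r-s)\neq0$ for $\operatorname{Re}s\ge0$.*

*Proof.* Let $\mathbf e$ be the observer error and $y_f=\sum_{k>n}c_kx_k$. Then
$$\dot{\hat{\mathbf x}}=(\Lambda-\mathbf b\mathbf k^T)\hat{\mathbf x}+\mathbf l(\mathbf c^T\mathbf e+y_f),\qquad \dot{\mathbf e}=(\Lambda-\mathbf l\mathbf c^T)\mathbf e-\mathbf ly_f .$$
This stable system has transfer function $-Q$ from $y_f$ to $u$. Admissibility gives $k_ib_i\ne0$ and $c_il_i\neq0$ for $i\le N$. Expanding (3) at $\lambda_i$ then yields (4).

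The fast modes form a stable system with transfer function $T_n(r-s)$ from $u$ to $y_f$. Hence the closed-loop eigenvalues with $\operatorname{Re}s\ge0$ are the zeros of $1+Q(s)T_n(r-s)$. The closed-loop generator is a relatively bounded finite-rank perturbation of a self-adjoint generator with compact resolvent. Its semigroup is therefore analytic, and its eigenvalues decide stability. ∎

We call $n\ge N$ a *stabilizing order* if some admissible gains make the closed loop exponentially stable. We call it a *small-gain order* if some admissible gains satisfy
$$\|Q\|_\infty\,\sup_{\operatorname{Re}\mu\le r}|T_n(\mu)|<1,\tag{5}$$
where $\|Q\|_\infty$ is the supremum over $\operatorname{Re}s\ge0$. By Lemma 2.1, small-gain orders are stabilizing. A small-gain condition in any induced $L^p$ norm implies (5). We define:

- $n_{\min}(r)$, the least stabilizing order;
- $n_{\rm sg}(r)$, the least small-gain order;
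- $n_{\rm all}(r)$, the least $n$ such that all orders $n'\ge n$ are stabilizing, with gains that may depend on $n'$.

Each of these is $\infty$ if no such order exists.

## 3. Assumptions and auxiliary estimates

**Assumption 3.1.** Conditions (A1) and (A2) hold throughout. Conditions (A3a) and (A3b) are alternatives.

- **(A1)** $I\subset(0,1)$ is a compact interval of positive length. A *profile* is a real function $0\neq b\in L^2(0,1)$ that vanishes outside $I$.
- **(A2)** $\xi\in(0,1)$, and $|c_k|\ge\delta k^{-C}$ for all $k$.
- **(A3a)** $\ell:=\operatorname{dist}(\xi,I)>0$.
- **(A3b)** $\xi$ is an interior point of $I$.

**Remark 3.2.** By the Borel–Cantelli lemma, (A2) holds for almost every $\xi$. It also holds for the positions $\xi=1/4$ and $\xi=2/5$ used in [6], where $(c_k)$ is periodic and has no zero term.

### 3.1. Estimates for the slow loop

Since $|\mu_i-\mu_k|=\pi^2|i-k|(i+k-1)$, we have
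$$\prod_{k\le m,\ k\ne i}|\mu_i-\mu_k|\ge 2^{1-m}\big((m-1)!\big)^2\ge(\delta m^2)^m\qquad(1\le i\le m).\tag{6}$$
The *standard gains* vanish beyond the index $N$ and move $\lambda_1,\dots,\lambda_N$ to $-r$, in both the feedback and the observer.

**Lemma 3.3.** *Suppose that $|b_k|\ge e^{-Ck}$ for all $k$. Then there is $C_0$ such that, for all $n\ge N\ge1$, the standard gains exist, are admissible and give $\|Q\|_\infty\le e^{C_0N}$.*

*Proof.* The gains exist because $a_1,\dots,a_N\neq0$. They are admissible because the resulting matrices are block triangular. By (3), $(s+r)^{2N}Q(s)$ is a polynomial of degree less than $2N$. With $p(s)=\prod_{i\le N}(s-\lambda_i)$, the conditions (4) therefore give
$$Q(s)=\frac{p(s)^2}{(s+r)^{2N}}\sum_{i\le N}\frac{(\lambda_i+r)^{2N}}{a_i\,p'(\lambda_i)^2(s-\lambda_i)} .$$
For $\operatorname{Re}s\ge0$ we have $|s-\lambda_i|\le|s+r|$ and $|s+r|\ge1$. The claim follows from $\lambda_i+r\le CN^2$, (6) and (A2). ∎

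**Lemma 3.4.** *There is $\delta_0\in(0,1)$ such that the following holds for large $N$.*

*(a) If $n$ is a small-gain order, then $|T_n(\mu)|\le Ce^{-\delta_0N}$ for $\operatorname{Re}\mu\le r$.*

*(b) If $n$ is a stabilizing order, then $|T_n(\mu_i)|\le Cne^{-\delta_0N}$ for $1\le i\le\delta_0N$.*

*Proof.* Let $D_t=\{|\mu|<tr\}$ for $1/32\le t\le1$. Each of these discs contains at least $\delta N$ of the points $\mu_i$. If $h$ is analytic with $|h|\le B$ on $D_t$ and has $m$ zeros in $D_{t/2}$, then division by Blaschke factors and Cauchy's estimate give
$$|h|\le B(4/5)^m\ \text{ on }D_{t/2},\qquad |h'|\le CB(4/5)^m\ \text{ on }D_{t/4}.\tag{7}$$
Apply this to $Q(r-\mu)$ on $D_1$. By (4) we get $1\le C\|Q\|_\infty e^{-\delta N}$, which proves (a).

For (b), note that $|T_n|\le C$ on $D_{1/2}$, because $\mu_k>r$ for $k>n$. If $T_n$ has at least $N$ zeros in $D_{1/4}$, then (7) proves the claim. Otherwise consider
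$$F(\mu)=1+Q(r-\mu)T_n(\mu).$$
In $D_{1/4}$ this function has no zeros and takes the value $1$ fewer than $3n$ times. It is real on the real diameter and equals $1$ at the points $\mu_i$. So it has an analytic logarithm $h$ that is real on this diameter and vanishes at these points.

For some integer $1\le m\le3n$, the function $h$ omits the value $2\pi\mathrm im$. By symmetry it also omits $-2\pi\mathrm im$. Thus $h/(2\pi\mathrm im)$ omits $\pm1$ on $D_{1/4}$ and vanishes at $\mu_1\in D_{1/8}$. By Schottky's theorem it is bounded on $D_{1/8}$ by an absolute constant. Hence $|h|\le Cn$ there, and (7) gives $|h'|\le Cne^{-\delta N}$ on $D_{1/32}$. Finally, (4) gives $T_n(\mu_i)=-a_ih'(\mu_i)$. ∎

### 3.2. Estimates for the first neglected modes

Put $X=(n\pi)^2$, so that $\mu_n<X<\mu_{n+1}$. We first transport the smallness of $T_n$ towards $X$. The transport reaches much closer to $X$ when the sensor lies outside $I$.

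**Lemma 3.5.** *There is $\varepsilon>0$ with the following property. Let $N$ be large, let $n$ be a stabilizing order, and suppose that $L=\lfloor\varepsilon n\psi(N/n)\rfloor\ge1$. Then*
$$|T_n(\mu)|\le Cne^{-L/4}\qquad(X-3d\le\mu\le X-2d)\tag{8}$$
*holds with $d=X$. Under (A3a) it also holds with $d=XL/(\ell n)$, and this value is at most $X/6$.*

*Proof.* Choose $\varepsilon\le\min\{\delta_0,1/2\}$, and also $\varepsilon\le\ell/6$ under (A3a). Then $\mu_L\le X/4$. Let
$$\Phi(\mu)=\prod_{i\le L}\frac{\mu-X}{\mu-\mu_i}=1+\sum_{i\le L}\frac{\gamma_i}{\mu-\mu_i}.$$
By (6), $|\gamma_i|\le(Cn/L)^{2L}$. The partial fraction expansion yields
$$\Phi(\mu)T_n(\mu)=S(\mu)+\sum_{i\le L}\frac{\gamma_iT_n(\mu_i)}{\mu-\mu_i},\qquad S(\mu)=\sum_{k>n}\frac{a_k\Phi(\mu_k)}{\mu_k-\mu}.\tag{9}$$
For $C\ge e$ the function $t\log(Cn/t)$ increases on $(0,n]$. Hence
$$L\log(Cn/L)\le\varepsilon N\big(2+\log(C/\varepsilon)\big).$$
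For small $\varepsilon$ we thus have $(Cn/L)^{3L}\le e^{\delta_0N}$. By Lemma 3.4(b), the finite sum in (9) is then at most $Cn(L/n)^L$ on both intervals in question.

On $[-2X,-X]$ we have $|\Phi|\ge(4/3)^L$. We also have $|S|\le C$ there, since $|\Phi(\mu_k)|\le1$ for $k>n$. This proves (8) for $d=X$.

Now assume (A3a). Green's function gives
$$T_0(w^2)=\int_0^1\frac{\cos(w\min\{z,\xi\})\,\sin\big(w(1-\max\{z,\xi\})\big)}{w\cos w}\,b(z)\,dz .$$
So $|wT_0(w^2)|\le Ce^{-\ell|\operatorname{Im}w|}$ whenever $\operatorname{Re}w\in\pi\mathbb Z$ or $|\operatorname{Im}w|\ge1$. For $0<\mu<X$, moving the line of integration to the right shows that
$$|S(\mu)|=\frac1\pi\left|\int_{\operatorname{Re}w=n\pi}\frac{wT_0(w^2)\Phi(w^2)}{w^2-\mu}\,dw\right| .$$
For $w=n\pi+\mathrm it$ we have $|w^2-X|\le2|t||w|$ and $|w^2-\mu_i|\ge\frac34|w|^2$. Therefore $|\Phi(w^2)|\le(|t|/n)^L$. For $\mu$ as in (8) with $d=XL/(\ell n)$, we also have $|w^2-\mu|\ge1$, and hence
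$$|S(\mu)|\le C\int_0^\infty e^{-\ell t}(t/n)^L\,dt\le C\Big(\frac L{\ell n}\Big)^L,\qquad |\Phi(\mu)|\ge\Big(\frac{2d}X\Big)^L=\Big(\frac{2L}{\ell n}\Big)^L .$$
Now (9) gives $|T_n(\mu)|\le Cn2^{-L}$. ∎

**Lemma 3.6.** *There is $\varepsilon_1>0$ with the following property. Let $0<d\le X$ and $0<H\le d/n$, and suppose that $|T_n|\le Cne^{-H}$ on $[X-3d,X-2d]$. Then $K=\lfloor\varepsilon_1nH^2/d\rfloor$ satisfies $K\le n/2$ and*
$$|b_k|\le Cn^Ce^{-K}\qquad(n<k\le n+K).\tag{10}$$

*Proof.* We may assume $K\ge1$. Put $\rho^2=\pi^2\big((n+2K)^2-n^2\big)$. Since $K\le\varepsilon_1d/n$, a small $\varepsilon_1$ ensures that $d$ is large, that $K\le n/2$, and that
$$4\pi^2nK\le\rho^2\le6\pi^2nK\le d .$$
With $\sigma_k=\sqrt{\mu_k-X}\ge k-n$ consider
$$V(v)=T_n(X-v^2)=\sum_{k>n}\frac{a_k}{v^2+\sigma_k^2}.$$
The denominators have modulus at least $\sigma_k$ for $\operatorname{Re}v\ge1$, and at least $k$ for $|v|=\rho$. Since $(a_k)\in\ell^2$, we get $|V|\le C$ on both sets.

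By hypothesis, $|V|\le Cne^{-H}$ on $[\sqrt{2d},\sqrt{3d}]$. In the half-plane $\operatorname{Re}v>1$, this segment has harmonic measure at least $\delta(\operatorname{Re}v-1)/\sqrt d$ at points with $|v|\le\sqrt d$. This follows by rescaling and Hopf's lemma. Hence
$$|V(v)|\le Cne^{-\delta H\rho/\sqrt d}\qquad(|v|=\rho,\ |\arg v|\le\pi/3).$$
The function
$$\tilde V(v)=V(v)\prod_{m=n+1}^{n+2K}\frac{v^2+\sigma_m^2}{\rho^2}$$
is analytic for $|v|\le\rho$, and $|\tilde V|\le4^K|V|$ on the circle. The two-constants theorem gives $|\tilde V|\le Cn4^Ke^{-\delta H\rho/\sqrt d}$ for $|v|^2\le\rho^2/2$.

This smaller disc contains $\mathrm i\sigma_k$ for $n<k\le n+K$, and
$$|\tilde V(\mathrm i\sigma_k)|\ge\frac{|a_k|}{\rho^2}\prod_{m\neq k}\frac{|m-k|}{3K}\ge\frac{|a_k|}{\rho^2}\,C^{-K}.$$
Moreover, $H\rho/\sqrt d\ge K/\sqrt{\varepsilon_1}$. For small $\varepsilon_1$ we obtain $|a_k|\le Cn^3e^{-K}$, and (A2) gives (10). ∎

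A localized profile cannot have too many blocks of small coefficients.

**Lemma 3.7.** *Let $(n_i)$ be positive integers, at most one in each interval $[2^m,2^{m+1})$. Let $0\le H_i\le K_i\le n_i$ with integers $K_i$. If a profile satisfies $|b_k|\le Cn_i^Ce^{-H_i}$ for $n_i<k\le n_i+K_i$, then $\sum_iH_iK_i/n_i^2<\infty$.*

*Proof.* Let $\tau=1-\max I$. The function $B(w)=\sqrt2\int b(z)\cos wz\,dz$ is entire, nonzero and of exponential type at most $1-\tau$. It is bounded and square integrable on $\mathbb R$. Consequently [11, Chapter III],
$$\int_{\mathbb R}\frac{\log^-|B(w)|}{1+w^2}\,dw<\infty.\tag{11}$$
For real $w$, the sampling theorem applied to $t\mapsto B(t)\operatorname{sinc}^m(\tau(w-t)/m)$ gives
$$B(w)=\sum_{k\in\mathbb Z}B(\omega_k)\operatorname{sinc}(w-\omega_k)\operatorname{sinc}^m\!\big(\tau(w-\omega_k)/m\big).$$
Take $m=\lfloor\tau K_i/e\rfloor$, omitting the last factor if $m=0$. Let $w/\pi\in[n_i+K_i/3,\,n_i+2K_i/3]$. For $k\notin(n_i,n_i+K_i]$ we have $|w-\omega_k|\ge K_i$, so the last factor has modulus at most $e^{-m}$. By the Cauchy–Schwarz inequality, these terms contribute at most $Ce^{-m}$. The hypothesis covers the remaining terms. Hence
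$$\log^-|B(w)|\ge\delta H_i-C\log(2n_i)$$
on an interval of length $\pi K_i/3$. These intervals have bounded overlap, and $\sum_i\log(2n_i)/n_i<\infty$. So (11) proves the claim. ∎

### 3.3. A construction under Assumption (A3a) or (A3b)

**Proposition 3.8.** *Let $\Psi(\eta)=\psi(\eta)^2$ under (A3a) and $\Psi(\eta)=\eta^4$ under (A3b). Let $n_j=10^j$. Let $M_j$ be integers, defined for large $j$, such that*
$$n_j^{3/4}\le M_j\le n_j,\qquad M_{j+1}\ge2M_j,\qquad\sum_j\Psi(M_j/n_j)<\infty.\tag{12}$$
*Then there is a smooth profile with $|b_k|\ge e^{-Ck}$ for all $k$ such that, for all large $j$,*
$$|T_{n_j}(\mu)|\le e^{-M_j/5}\qquad(\operatorname{Re}\mu\le n_j^2).$$

The proof is given in the appendix. It makes the $n_j$-th partial sum of the modal expansion of $b$ exceptionally accurate near the sensor.

## 4. Main result

Let $\nu:\mathbb N\to\mathbb N$ be nondecreasing with $\nu(N)\ge N$. We call $\nu$ *attainable* for $n_\bullet\in\{n_{\min},n_{\rm sg},n_{\rm all}\}$ if there is one profile such that $n_\bullet(r)\le\nu(N(r))$ for all large $r$.

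**Theorem 4.1.** *Let (A1) and (A2) hold.*

*(i) The sequence $\nu$ is attainable for $n_{\rm all}$ if and only if*
$$\sum_N\frac1{\nu(N)}<\infty.\tag{13}$$

*(ii) Under (A3a), attainability for $n_{\min}$ and attainability for $n_{\rm sg}$ are both equivalent to*
$$\sum_N\frac{N}{\nu(N)^2\log^2(e\nu(N)/N)}<\infty.\tag{14}$$

*(iii) Under (A3b), $\nu$ is attainable for $n_{\rm sg}$ if and only if*
$$\sum_N\frac{N^3}{\nu(N)^4}<\infty.\tag{15}$$
*For $n_{\min}$, condition (15) is sufficient, and the following condition is necessary:*
$$\sum_N\frac{N^3}{\nu(N)^4\log^4(e\nu(N)/N)}<\infty.\tag{16}$$

*In all sufficiency statements the profile can be taken smooth, and the standard gains satisfy (5). In (i) the profile can also be taken nonnegative.*

*Proof.* The series (13)–(16) have the form $\sum_NN^{-1}\Psi(N/\nu(N))$, where $\Psi(\eta)$ is $\eta$, $\psi(\eta)^2$, $\eta^4$ and $\psi(\eta)^4$, respectively. Each $\Psi$ is increasing and satisfies
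$$\Psi(t\eta)\le t\Psi(\eta)\quad(0<t\le1),\qquad\Psi(\eta/2)\ge\delta\Psi(\eta).\tag{17}$$
Since $\nu$ is monotone, each series converges if and only if
$$\sum_i\Psi\big(2^i/\nu(2^i)\big)<\infty.\tag{18}$$
In that case $\nu(N)/N\to\infty$.

*Necessity in (i).* Let $N$ be large and $n\ge\nu(N)$. Both $n$ and $n+1$ are stabilizing for $r=\mu_N$. Lemma 3.4(b) gives
$$|a_{n+1}|=(\mu_{n+1}-\mu_1)\,|T_n(\mu_1)-T_{n+1}(\mu_1)|\le Cn^3e^{-\delta_0N}.$$
Let $N_i=\#\{N:\nu(N)\le2^i\}\le2^i$. By (A2), Lemma 3.7 applies for large $i$ with $n_i=K_i=2^i$ and $H_i=\delta_0N_i$. Hence $\sum_N1/\nu(N)\le\sum_{i\ge0}N_i2^{-i}<\infty$.

*Necessity in (ii) and (iii).* Consider three cases:

- $n$ is a stabilizing order, (A3a) holds, and $\Psi=\psi^2$;
- $n$ is a stabilizing order, and $\Psi=\psi^4$;
- $n$ is a small-gain order, and $\Psi(\eta)=\eta^4$.

By Lemmas 3.5 and 3.4(a), Lemma 3.6 applies with $(d,H)$ equal to $(XL/(\ell n),L/4)$, $(X,L/4)$ and $(X,\delta_0N)$, respectively. If $L=0$ in the first two cases, we take $K=0$. In each case (10) holds with
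$$K\ge\delta n\sqrt{\Psi(N/n)}-C.\tag{19}$$

For large $j$ let $n_j\in[2^j,\nu(2^j)]$ be an order of the relevant kind for $r=\mu_{2^j}$. Among the finitely many $j$ whose $n_j$ lie in the same dyadic interval, keep the largest. By (19) and Lemma 3.7 with $H_i=K_i$, the sum of $\Psi(2^j/n_j)$ over the kept indices is finite.

If $j$ was discarded in favor of $j'>j$, then $2^j/n_j\le2^{j+1-j'}\cdot2^{j'}/n_{j'}$. By (17), the sum over all $j$ is finite as well. Since $n_j\le\nu(2^j)$, this proves (18).

*Sufficiency in (i).* Choose positive numbers $g_i\to\infty$ such that $e_i=g_i/\nu(i)$ satisfies $\sum_ie_i\le|I|/4$. Choose $z_0$ uniformly in the middle half of $I$ and $\epsilon_i$ uniformly in $[e_i/2,e_i]$, all independently. Let $b$ be the infinite convolution of the normalized indicators of $[-\epsilon_i,\epsilon_i]$, translated by $z_0$. This is a smooth nonnegative profile, and
$$b_k=\sqrt2\cos(\omega_kz_0)\prod_i\operatorname{sinc}(\epsilon_i\omega_k).$$
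Since $|\sin t|^{-1/2}$ is locally integrable,
$$\mathbb E|\cos\omega_kz_0|^{-1/2}\le C,\qquad \mathbb E|\operatorname{sinc}\epsilon_i\omega_k|^{-1/2}\le1+Ce_i\omega_k .$$
Thus $\mathbb E\sum_ke^{-Ck}|b_k|^{-1/2}\le1$ for a large $C$ depending only on $I$. We can therefore fix a realization with $|b_k|\ge e^{-2Ck}$ for all $k$.

For $k>\nu(N)$, the first $N$ factors give $|b_k|\le\sqrt2\prod_{i\le N}(2/g_i)$. For large $N$ and all $n\ge\nu(N)$ we have $r\le n^2$. By Lemma 3.3, the left side of (5) is then at most $Ce^{C_0N}\prod_{i\le N}(2/g_i)$. This tends to zero.

*Sufficiency in (ii) and (iii).* Let $\Psi$ be as in Proposition 3.8, and let $n_j=10^j$. For large $j$ put $N_j=\max\{N:\nu(N)<n_{j+1}\}$. Then $N_j/n_j\to0$.

If $2^i\le N_j<2^{i+1}$, then $N_j/n_j\le20\cdot2^i/n_{j+1}$ and $n_{j+1}>\nu(2^i)$. By (17), the sum of $\Psi(N_j/n_j)$ over these $j$ is at most $C\Psi(2^i/\nu(2^i))$. So (18) gives $\sum_j\Psi(N_j/n_j)<\infty$.

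By (17), convergence persists when $N_j$ is replaced by
$$M_j'=\big\lceil\max\{g_jN_j,\,n_j^{3/4}\}\big\rceil,$$
provided that $g_j\to\infty$ slowly enough. For a large $j_1$ put $M_j=\max_{j_1\le i\le j}2^{j-i}M_i'$. Then $\Psi(M_j/n_j)\le\sum_{j_1\le i\le j}5^{i-j}\Psi(M_i'/n_i)$. Hence (12) holds, and $M_j/N_j\to\infty$.

Take the profile from Proposition 3.8. Given a large $r$, choose $j$ with $n_j\le\nu(N)<n_{j+1}$. Then $N\le N_j\le n_j$ and $r\le n_j^2$. At the order $n_j$, the standard gains make the left side of (5) at most $e^{C_0N_j-M_j/5}<1$. ∎

**Corollary 4.2.** *Under (A1) and (A2), every profile satisfies $n_{\min}(r)/N(r)\to\infty$ as $r\to\infty$.*

*Proof.* Otherwise the second case of (19), which uses neither (A3a) nor (A3b), gives (10) with $K\ge\delta n$ for infinitely many $n$. This contradicts Lemma 3.7. ∎

**Remark 4.3.** The lower bounds use only the conclusions of Lemma 2.1. They therefore apply to every real strictly proper controller $u=-\mathcal K(s)y$ of order at most $n$ that internally stabilizes both (1) and its $n$-mode truncation. In that case one takes $Q=\mathcal K/(1+\mathcal K\,\mathbf c^TR\,\mathbf b)$. Controllers that need not stabilize this truncation, such as those in [15], are not covered.

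## 5. Examples

### 5.1. Logarithmic scales

Substituting $\nu(N)=\lceil N(\log eN)^\theta\rceil$ into (13)–(16) gives the table in the introduction. The theorem also resolves finer scales. Under (A3a), the growth rate $N\sqrt{\log N}/(\log\log N)^\beta$ is attainable for $n_{\min}$ exactly when $\beta<1/2$.

### 5.2. Loss of stability at a larger order

Under (A3a) or (A3b), take a smooth profile with $n_{\rm sg}\le\lceil N\sqrt{\log eN}\rceil$ for all large $r$. By Theorem 4.1(i), this profile has $n_{\rm all}>3N\log N$ for arbitrarily large $r$. For these $r$ there are orders $n$ and $n'\ge n\sqrt{\log n}$ such that $n$ is a small-gain order, while no admissible gains stabilize at the order $n'$. Retuning the gains therefore cannot remove the non-monotonicity.

### 5.3. Prescribed decay rates

Fix $r$, and require both the design model and the closed loop to decay at a rate greater than $\gamma$. This is the stabilization problem with reaction rate $r+\gamma$, so $N\sim\sqrt\gamma/\pi$. Under (A3a), one suitable profile achieves every large rate $\gamma$ with $O(\sqrt{\gamma\log\gamma})$ modes. No profile does so with $O(\sqrt\gamma(\log\gamma)^\theta)$ modes if $\theta<1/2$.

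## 6. Conclusions

For the system (1), shaping a fixed localized actuator reduces the order of modal output stabilization to nearly, but never exactly, linear growth in the number of unstable modes. The optimal logarithmic exponents are $1$, $1/2$ and $1/4$, and a small-gain design that moves only the unstable eigenvalues achieves each of them.

Three questions are left open. The first is the gap between (15) and (16) for $n_{\min}$. The second is the least order for a sensor at an endpoint of $I$. The third is whether nonnegative profiles suffice in parts (ii) and (iii) of Theorem 4.1.

## Appendix A. Proof of Proposition 3.8

Functions on $[0,1]$ are extended to even, $2$-antiperiodic functions on $\mathbb R$, and smoothness refers to this extension. For integers $1\le M\le n$ put
$$\eta=M/n,\qquad K=n\sqrt{\Psi(\eta)} .$$
Thus $K=M/\log(e/\eta)$ under (A3a), and $K=M\eta$ under (A3b). We always assume that $\eta$ is small in terms of $I$ and $\xi$.

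### A.1. From local accuracy to a small gain

**Lemma A.1.** *Let $v$ be continuous with $|v|\le B$ and $v_k=0$ for $k\le n/2$. Suppose that $|v(z)|\le Be^{-M}$ for $|z-\xi|\le\eta$. Then*
$$\Big|\sum_k\frac{v_kc_k}{\mu_k-\mu}\Big|\le CBe^{-M/4}\qquad(\operatorname{Re}\mu\le n^2).$$

*Proof.* For $k>n/2$ we have $\mu_k\ge2n^2$. The sum equals $\int_0^\infty e^{\mu t}g(t)\,dt$ with $g(t)=\sum_k v_kc_ke^{-\mu_kt}$. Put $t_0=M/(4n^2)$. Termwise integration bounds the part $t\ge t_0$ by $CBe^{-M/4}$.

The value $g(t)$ is the Gaussian mean of $v$ with center $\xi$ and variance $2t$. For $t\le t_0$ this gives $|g(t)|\le Be^{-M}+Be^{-\eta^2/(4t)}\le2Be^{-M}$. Since $|e^{\mu t}|\le e^{M/4}$ there, the claim follows. ∎

### A.2. Correction at one order

Choose a compact interval $I_1\subset\operatorname{int}I$ of positive length, with $\xi\in\operatorname{int}I_1$ under (A3b). Put $\zeta_0=e^{\mathrm i\pi\xi}$. Let $U_t$ be the union of the open discs of radius $t\varrho$ about $\zeta_0$ and $\bar\zeta_0$. Fix $\varrho$ so small that $U_3$ misses the real axis and that
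$$Z=\{z\in(0,1):e^{\mathrm i\pi z}\in U_3\}$$
is disjoint from $I$ under (A3a), or contained in $I_1$ under (A3b).

Choose a compact interval $J\subset\operatorname{int}I_1$ of positive length, and let $\Sigma=e^{\mathrm i\pi J}$. Under (A3b) we require $\xi\in\operatorname{int}J$ and $\Sigma\subset U_1$. In both cases $\partial U_1$ misses $\Sigma$ and its conjugate arc $\bar\Sigma$.

**Lemma A.2.** *There is a function $q$, analytic on $\hat{\mathbb C}\setminus(\Sigma\cup\bar\Sigma)$ and with $q(\bar\zeta)=\overline{q(\zeta)}$, such that*
$$|q|\le1,\qquad |q|\le e^{-M}\ \text{ for }|\zeta-\zeta_0|\le40\eta,\qquad|q|\ge e^{-C_1K}\ \text{ on }\partial U_1 .$$
*The constant $C_1$ does not depend on $n$ or $M$.*

*Proof.* Let $\beta$ be a Möbius map taking $\Sigma$ onto $[-1,1]$, with $\beta(\zeta_0)=0$ under (A3b). The equation $w+1/w=2\beta$ defines a conformal map $w$ of $\hat{\mathbb C}\setminus\Sigma$ onto the unit disc. It suffices to find $q_0$ on this domain with the three bounds, and then to put $q(\zeta)=q_0(\zeta)\overline{q_0(\bar\zeta)}$.

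Under (A3a) take $q_0=\big((w-w(\zeta_0))/2\big)^{\lceil2K\rceil}$. The base has modulus at most $1$, and at least $\delta$ on $\partial U_1$. For $|\zeta-\zeta_0|\le40\eta$ we get $|q_0|\le(C\eta)^{2K}\le(\eta/e)^K=e^{-M}$.

Under (A3b) we have $\operatorname{Re}(1+w^2)>0$. Moreover, $|1+w^2|=2|\beta w|\le C_2\eta$ for $|\zeta-\zeta_0|\le40\eta$, on both sides of $\Sigma$. Take
$$q_0=\Big(\frac{1+w^2}{1+w^2+eC_2\eta}\Big)^M .$$
The first two bounds follow. On $\partial U_1$ we have $|1+w^2|\ge\delta$, so $|q_0|\ge(1+C\eta)^{-M}\ge e^{-CK}$. ∎

**Lemma A.3.** *There are constants $A$ and $C$, depending only on $I$ and $\xi$, with the following property. Let $v$ be real and smooth, with $|v|\le B$ and $v=0$ on $Z$. Suppose that $|v_k|\le Be^{-AK}$ for $n<k\le n+AK$. Then there is a real $P=\sum_{n/2<k\le2n}P_k\phi_k$ such that*

*(a) $\sum_k|P_k|\le CBne^{-K}$;*

*(b) $|P|\le CBne^{-M}$ on $[0,1]\setminus I_1$ and on $[\xi-\eta,\xi+\eta]$;*

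*(c) $\big|\sum_{k>n}(v_k+P_k)\phi_k\big|\le CBne^{-M}$ on $[\xi-\eta,\xi+\eta]$.*

*Proof.* *Step 1: continuation of the tail.* With $v_{1-k}=v_k$, the function
$$g(z)=\sqrt2e^{-\mathrm i\omega_{n+1}z}v(z)=\sum_{m\in\mathbb Z}v_{n+1+m}e^{\mathrm i\pi mz}$$
is $2$-periodic. We regard it as a function of $\zeta=e^{\mathrm i\pi z}$ on the unit circle, where it vanishes in $U_3$. Its Cauchy integral $f$ is therefore analytic and bounded by $CB$ in $U_2$.

For $|\zeta|<1$ we have $f(\zeta)=\sum_{m\ge0}v_{n+1+m}\zeta^m$. So $|f|\le CBe^{-\delta AK}$ for $|\zeta|\le1-\varrho$. By the two-constants theorem in $U_2$, the same bound holds on the closure of $U_1$, with a smaller $\delta$ independent of $A$. Fix $A$ so that $|f|\le CBe^{-(C_1+1)K}$ there.

*Step 2: cancellation near the sensor.* Define
$$F(\zeta)=\frac{q(\zeta)}{2\pi\mathrm i}\int_{\partial U_1}\frac{f(t)}{q(t)(t-\zeta)}\,dt-f(\zeta)\mathbf 1_{U_1}(\zeta).$$
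The jumps of the two terms across $\partial U_1$ cancel. Hence $F$ is analytic off $\Sigma\cup\bar\Sigma$, with $F(\infty)=0$ and $F(\bar\zeta)=\overline{F(\zeta)}$. Lemma A.2 gives
$$|F|\le CBe^{-K},\qquad |f+F|\le CBe^{-M}\ \text{ for }|\zeta-\zeta_0|\le40\eta .\tag{20}$$
Near $\partial U_1$, the first bound follows from the maximum principle.

Let $F_+$ and $F_-$ be the boundary values of $F$ from inside and outside the unit circle. Write
$$h=F_+-F_-=\sum_{m\in\mathbb Z}h_me^{\mathrm i\pi mz}.$$
The $h_m$ are real, $|h|\le CBe^{-K}$, and $F_+=\sum_{m\ge0}h_me^{\mathrm i\pi mz}$. The function $h$ vanishes off $\pm J+2\mathbb Z$. Since $f$ has no jump near $\zeta_0$, (20) shows that both $h$ and $f+F_+$ are bounded by $CBe^{-M}$ for $|z-\xi|\le12\eta$.

*Step 3: frequency cutoff.* Let $\vartheta$ be the convolution of $\mathbf 1_{[-n/4,n/4]}$ with $M$ normalized indicators of $[-n/(8M),n/(8M)]$. Then $0\le\vartheta\le1$ and $|\vartheta^{(M)}|\le(8\eta)^M$. Moreover, $\vartheta=1$ on $[-n/8,n/8]$ and $\vartheta=0$ outside $[-3n/8,3n/8]$.

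Let $\Theta$ and $\Theta^+$ multiply the $m$-th Fourier coefficient by $\vartheta(m)$ and by $(1-\vartheta(m))\mathbf 1_{m\ge0}$, respectively. Summing by parts $M$ times shows that both convolution kernels are bounded by
$$n(4\eta/|t|)^M\le ne^{-M}\qquad(11\eta\le|t|\le1).\tag{21}$$
The kernel of $\Theta$ is also bounded by $n$ everywhere. Put
$$P=\sum_m\vartheta(m)h_m\phi_{n+1+m}=\sqrt2\operatorname{Re}\big(e^{\mathrm i\omega_{n+1}z}\,\Theta h\big).$$
Then (a) is immediate, and (b) follows from (21) and the properties of $h$. The function in (c) equals
$$\sqrt2\operatorname{Re}\Big(e^{\mathrm i\omega_{n+1}z}\big(\Theta^+g+\Theta(f+F_+)\big)\Big).$$
On the circle, $g$ and $f+F_+$ have $L^2$ norm at most $CB$. For $|z-\xi|\le12\eta$, the first vanishes and the second is bounded by $CBe^{-M}$. So (21) gives (c). ∎

### A.3. Cutoffs in space

Put $K_j=n_j\sqrt{\Psi(M_j/n_j)}$. By (12), $\sum_jK_j^2/n_j^2<\infty$, and $\sqrt{n_j}\le K_j\le M_j$ for large $j$. Choose $\tau>0$ with $I_1+[-4\tau,4\tau]\subset I$, and let
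$$\Omega(t)=\max_j\Big(2AK_j-\frac\tau2\big||t|-n_j\big|\Big)_+ .$$
This even function has Lipschitz constant $\tau/2$ and satisfies $\int\Omega(t)(1+t^2)^{-1}dt<\infty$. Moreover, $\Omega\ge AK_j$ on $[n_j,n_j+AK_j]$.

Write $\widehat W(t)=\int W(z)e^{-\mathrm i\pi tz}dz$. We use the following form of the multiplier theorem.

**Theorem (Beurling–Malliavin [3, 14]).** *Let $\Omega\ge0$ be Lipschitz on $\mathbb R$ with $\int\Omega(t)(1+t^2)^{-1}dt<\infty$. For every $\epsilon>0$ there is a nonzero $W\in L^2(\mathbb R)$, supported in $[-\epsilon,\epsilon]$, with $|\widehat W|\le e^{-\Omega}$.*

Apply this with $\epsilon=\tau/2$. Modulate $W$ so that $|\widehat W|$ is maximal at $0$, and normalize to $\widehat W(0)=1$. Then take the real part and mollify. We obtain a real smooth $W$, supported in $[-\tau,\tau]$, with
$$|\widehat W|\le\widehat W(0)=1,\qquad|\widehat W|\le Ce^{-\Omega}.$$

Let $V_j$ be the convolution of $m=\lceil\tau n_j\rceil$ normalized indicators of $[-\tau/m,\tau/m]$. For large $j$ we have $|\widehat V_j(t)|\le e^{-\tau n_j}$ whenever $|t|\ge n_j$. With $I_2=I_1+[-2\tau,2\tau]$ put
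$$\chi_j=\mathbf 1_{I_2}*W*V_j .$$
Then $\chi_j=1$ on $I_1$ and $\chi_j=0$ outside $I$. Each derivative of $\chi_j$ is bounded uniformly in $j$.

We have $\phi_k\phi_l=\cos\pi(k-l)z+\cos\pi(k+l-1)z$. For $l\le2n_j$ and $k\ge3n_j$, both frequencies are at least $n_j$ and lie within $2n_j$ of $k$. The bound on $\widehat V_j$ compensates for the variation of $\Omega$ over this distance, so
$$|\langle\chi_j\phi_l,\phi_k\rangle|\le Ce^{-\Omega(k)}\qquad(l\le2n_j,\ k\ge3n_j).\tag{22}$$
For all $k\ge1$ we also have
$$\langle\chi_j\phi_k,\phi_k\rangle\ge|I_2|-|\widehat{\mathbf 1}_{I_2}(2k-1)|\ge\delta .\tag{23}$$

### A.4. The profile

For $j\ge j_0$ we construct real combinations $p^j=P^j+Y^j$ of $\phi_1,\dots,\phi_{2n_j}$ with $\sum_k|p^j_k|\le2^{-j}$. We put
$$b^j=\sum_{j_0\le i\le j}\chi_ip^i,\qquad b^{j_0-1}=0 .$$

Suppose that the stages before $j$ are complete. Let $v=b^{j-1}$ under (A3a), and let $v=b^{j-1}-\sum_{i<j}p^i$ under (A3b). In both cases $v=0$ on $Z$, and $v_k=b_k^{j-1}$ for $k>n_j$. By (22) there is $B$, independent of $j$ and $j_0$, such that $|v|\le B$ and $|v_k|\le Be^{-\Omega(k)}$ for $k>n_j$. Lemma A.3 with $(n,M)=(n_j,M_j)$ therefore provides $P^j$.

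The term $Y^j$ keeps the modal coefficients away from zero. Let $Y^j=\sum_{k\le n_j}t_k\phi_k$, with independent $t_k$ uniformly distributed in $[-e^{-M_j},e^{-M_j}]$. By (23), $b^j_k$ is affine in $t_k$ with slope at least $\delta$. Hence $|b^j_k|<\delta e^{-M_j}/(2n_j)$ has probability at most $1/(2n_j)$. We can thus fix $Y^j$ so that
$$|b_k^j|\ge\frac{\delta e^{-M_j}}{2n_j}\qquad(k\le n_j).\tag{24}$$

We have $\sum_k|p_k^j|\le Cn_je^{-\sqrt{n_j}}$. This is at most $2^{-j}$ if $j_0$ is large, which closes the induction. The same bound shows that $b^j$ converges with all derivatives to a smooth function $b$ supported in $I$.

Put $d^i=(\chi_i-1)P^i+\chi_iY^i$. By Lemma A.3(b), $|d^i|\le Cn_ie^{-M_i}$ on $[0,1]$. For every $j\ge j_0$,
$$b=(b^{j-1}+P^j)+\sum_{i>j}P^i+\sum_{i\ge j}d^i .\tag{25}$$

*Lower bound on the coefficients.* For $k\le n_j$ and $i>j$ we have $P^i_k=0$. Since $M_{i+1}\ge2M_i$, it follows that $|b_k-b^j_k|\le Cn_je^{-2M_j}$. With (24) this gives $|b_k|\ge e^{-2M_j}$ for all $k\le n_j$ and all large $j$. As $M_j\le n_j=10^j$, we conclude that $|b_k|\ge e^{-Ck}$ for all $k$.

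*Upper bound on the residual gain.* Let $\operatorname{Re}\mu\le n_j^2$, and insert (25) into $T_{n_j}(\mu)$.

- The part of $b^{j-1}+P^j$ with indices $k>n_j$ is bounded by $Cn_j$. By Lemmas A.3(c) and A.1, it contributes at most $Cn_je^{-M_j/4}$.
- For $i>j$, all indices occurring in $P^i$ exceed $n_i/2>n_j$. By Lemma A.3(a),(b) and Lemma A.1 with $(n_i,M_i)$, it contributes at most $Cn_ie^{-M_i/4}$.
- Each $d^i$ contributes at most $C\|d^i\|_{L^2}\le Cn_ie^{-M_i}$.

Since $M_j\ge n_j^{3/4}$ and $M_{i+1}\ge2M_i$, we obtain
$$|T_{n_j}(\mu)|\le C\sum_{i\ge j}n_ie^{-M_i/4}\le e^{-M_j/5}$$
for all large $j$. This proves Proposition 3.8. ∎

## References

1. L. Aizenberg. *Carleman's Formulas in Complex Analysis.* Kluwer, 1993.
2. M. J. Balas. Feedback control of linear diffusion processes. *Int. J. Control* 29, 1979.
3. A. Beurling and P. Malliavin. On Fourier transforms of measures with compact support. *Acta Math.* 107, 1962.
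4. V. Blondel. *Simultaneous Stabilization of Linear Systems.* Springer, 1994.
5. R. F. Curtain. Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input. *IEEE Trans. Automat. Control* 27, 1982.
6. L. Grüne and T. Meurer. Finite-dimensional output stabilization for a class of linear distributed parameter systems — a small-gain approach. arXiv:2104.06102.
7. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, Sections 1.3–1.4. Springer, 1983.
8. A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.
9. R. Katz and E. Fridman. Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica* 122, 2020.
10. H. Kimura. Robust stabilizability for a class of transfer functions. *IEEE Trans. Automat. Control* 29, 1984.
11. P. Koosis. *The Logarithmic Integral I.* Cambridge University Press, 1988.
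12. C.-K. Lee and F. C. Moon. Modal sensors/actuators. *J. Appl. Mech.* 57, 1990.
13. H. Lhachemi and C. Prieur. Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement. *Automatica* 135, 2022.
14. J. Mashreghi, F. L. Nazarov and V. P. Havin. Beurling–Malliavin multiplier theorem: the seventh proof. *St. Petersburg Math. J.* 17, 2006.
15. V. Natarajan and L. Paunonen. Reduced-order control of parabolic systems with unbounded input and output operators. arXiv:2612.43405.
16. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
17. Y. Sakawa. Feedback stabilization of linear diffusion systems. *SIAM J. Control Optim.* 21, 1983.
18. A. Selivanov and E. Fridman. Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality. arXiv:2501.16041.
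19. E. Trélat and E. Zuazua. Optimal actuator design across ranks and control horizons. arXiv:2609.37081.
20. D. C. Youla, J. J. Bongiorno and C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10, 1974.
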